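\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}

\begin{center}
{\Large One Pairwise Identity for Full-Sample and Subsample Least Squares
with Multiple Treatments\medskip }

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

Let a treatment $D$ take the values $0,1,...,J$, with dummies $D_{j}$,
covariates $X$ and outcome $Y$. Lee (2023) proved for $J=2,3$ that each
treatment slope in the ordinary least squares estimator (OLS) of $Y$ on
$(D_{1},...,D_{J},X)$ mixes the heterogeneous effects of all treatments, even
when the propensity scores are linear in $X$. He also proved that an OLS on
the subsample $D=0,d$ avoids this ``contamination''. The first result is known
for every $J$ from Goldsmith-Pinkham et al. (2024), who partial out the
regressors in two stages. This paper derives both results from one elementary
identity comparing two treatment categories. Summing the identity over the
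categories gives the full-sample estimand for every $J$, and a single term of
the sum gives the subsample estimand. The proof needs no auxiliary regression,
no representation of $Y$ with an error term, and no determinant
expansion.\bigskip

\textbf{Running Head}: A pairwise identity for OLS estimands.\pagebreak

\section{Introduction}

When $D$ is binary and unconfounded given $X$, and the propensity score
$E(D|X)$ is linear in $X$, the $D$-slope in the OLS of $Y$ on $(D,X)$ averages
the $X$-heterogeneous effect with a weight proportional to $Var(D|X)$ (Angrist
1998). This weight is now called the ``overlap weight'' (OW; Li et al. 2018).

With three or more categories the conclusion changes. The main theorem of Lee
(2023, Theorem 1) states that, for $J=2$, the $D_{1}$-slope converges to an
average of the effect of $D_{1}$ with a mean-one weight, plus an average of
the effect of $D_{2}$ with a mean-zero weight. His proof represents $Y$ as
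linear in the dummies, partials out $X$, and inverts a matrix entry by entry.
The calculation is repeated for $J=3$, and $J\geq 4$ is left unproved. His
Theorems 2 and 3 then show, by separate calculations, that a subsample OLS
estimates an OW average of one effect alone.

The closest earlier work is Goldsmith-Pinkham et al. (2024, Proposition 1),
first circulated in 2021, whose proof covers every $J$ and is the simplest
earlier one that we know. They project the dummies on the controls, and then
use the Frisch-Waugh-Lovell (FWL) theorem to project each residualized dummy
on the others. Next, they substitute the potential outcomes into the resulting
ratio, show that the baseline outcome drops out, and identify the weights with
conditional moments of the twice-residualized dummy. The recent formalization
by Brand et al. (2026) also goes through the FWL theorem, and uses it again
with Angrist's formula for the subsample regression with discrete $X$.

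\textit{Our aim is to obtain Lee's Theorem 1 for every $J$, together with his
Theorems 2 and 3, from a single identity.} The estimands are known; the
contribution is the proof. The identity is derived next.\bigskip

Let $D_{j}\equiv 1[D=j]$ and $Y=\sum_{j=0}^{J}D_{j}Y^{j}$, where the potential
outcomes $Y^{j}$ are integrable and otherwise arbitrary. The observations are
independent and identically distributed, and relations between random
variables hold almost surely. Write $\pi _{j}\equiv E(D_{j}|X)$ and
$\mu _{j}(X)\equiv E(Y^{j}-Y^{0}|X)$. Our only causal condition is
\begin{equation}
E(D_{j}Y|X)=\pi _{j}E(Y^{j}|X).  \tag{1.1}
\end{equation}
Since $D_{j}Y=D_{j}Y^{j}$, this follows from the conditional independence
$D_{j}\amalg Y^{j}|X$ (Imbens 2000) that Lee assumes.

Take any constants $b_{1},...,b_{J}$ and any integrable function $G_{X}$ of
$X$. With $b_{0}\equiv 0$, let
\begin{equation}
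V\equiv Y-\sum_{j=1}^{J}b_{j}D_{j}-G_{X},\qquad
\delta _{j}\equiv \mu _{j}(X)-b_{j}\quad (\text{so }\delta _{0}=0).  \tag{1.2}
\end{equation}
Because $D_{k}V=D_{k}(Y-b_{k}-G_{X})$, condition (1.1) for category $k$ gives
\begin{equation*}
E(D_{k}V|X)=\pi _{k}\{\delta _{k}+E(Y^{0}|X)-G_{X}\}.
\end{equation*}
Multiply this by $\pi _{j}$, and subtract the same equation with $j$ and $k$
interchanged. The result is the ``pairwise identity''
\begin{equation}
E\{(\pi _{j}D_{k}-\pi _{k}D_{j})V|X\}=\pi _{j}\pi _{k}(\delta _{k}-\delta _{j}).
\tag{1.3}
\end{equation}

Both estimators are tied to the contrasts on the left side. Since
$\sum_{j=0}^{J}\pi _{j}=\sum_{j=0}^{J}D_{j}=1$ and the dummies are mutually
exclusive,
\begin{align}
D_{k}-\pi _{k}& =\sum_{j=0}^{J}(\pi _{j}D_{k}-\pi _{k}D_{j}),  \tag{1.4} \\
(D_{0}+D_{d})\Big(D_{d}-\frac{\pi _{d}}{\pi _{0}+\pi _{d}}\Big)& =
\frac{\pi _{0}D_{d}-\pi _{d}D_{0}}{\pi _{0}+\pi _{d}}\qquad
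\text{if }\pi _{0}+\pi _{d}>0.  \tag{1.5}
\end{align}
The full-sample OLS residual is orthogonal to (1.4) when $\pi _{k}$ is linear
in $X$, and (1.5) is Lee's subsample regressor.

The saving comes from applying (1.3) to the OLS residual, instead of first
finding a formula for a slope and then substituting $Y$ into it. The only
property of the OLS then needed is its defining normal equations, which are
also what the FWL theorem is deduced from. Neither stage of partialling out is
carried out. The baseline outcome, the fitted covariate part and any centering
of $Y$ all cancel in the one subtraction that gives (1.3). The means of all
$J^{2}$ weights are read off from a matrix times its inverse.

The ingredients have precedents. The contrast in (1.3) is the inverse
probability contrast $D_{k}/\pi _{k}-D_{j}/\pi _{j}$ with its denominators
cleared, as in balancing weights (Li et al. 2018; Li and Li 2019) and stable
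probability weighting (Karapakula 2023). Multiplying an outcome residual by a
propensity score residual goes back at least to Robins et al. (1992). Graham
and Pinto (2018, Proposition 1) substitute potential outcomes directly into
normal equations, for a regression run conditionally on the covariates.

Section 2 states the full-sample theorem, and Section 3 the subsample
theorems. Section 4 gives an exact example of contamination, and Section 5
concludes. The proofs are completed in the appendix.

\section{Multiple Treatment with Any Number of Categories}

As is implicit in Lee's use of the OLS and linear projections, assume in this
section that $E(XX^{\prime })$ is finite and nonsingular and that
$E\Vert XY\Vert <\infty $. Let $C(X)$ be the $J\times J$ matrix with entries
\begin{equation*}
C_{kj}(X)\equiv Cov(D_{k},D_{j}|X)=\pi _{k}1[k=j]-\pi _{k}\pi _{j},\qquad
k,j=1,...,J,
\end{equation*}
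and let $C\equiv E\{C(X)\}$, with entries $C_{kj}$. For any $v_{1},...,v_{J}$
and $v_{0}\equiv 0$,
\begin{equation}
\sum_{j=1}^{J}C_{kj}(X)v_{j}=\pi _{k}v_{k}-\pi _{k}\sum_{j=0}^{J}\pi _{j}v_{j}
=\sum_{j=0}^{J}\pi _{j}\pi _{k}(v_{k}-v_{j}).  \tag{2.1}
\end{equation}

\textbf{THEOREM 1.} \textit{Suppose that (1.1) holds for $j=0,...,J$, that
$\pi _{1},...,\pi _{J}$ are linear in $X$, and that $C$ is nonsingular. Let
$\omega _{dj}(X)$ be the $(d,j)$ entry of $C^{-1}C(X)$. Then the
$D_{d}$-slope in the OLS of $Y$ on $(D_{1},...,D_{J},X)$ converges almost
surely to}
\begin{equation}
b_{d}=\sum_{j=1}^{J}E\{\omega _{dj}(X)\mu _{j}(X)\},\qquad \text{\textit{and}}
\qquad E\{\omega _{dj}(X)\}=1[d=j].  \tag{2.2}
\end{equation}
\textit{If every effect is constant, $b_{d}$ is the effect of $D_{d}$. In
general, for every $J\geq 2$, $b_{d}$ can be non-zero although
$Y^{d}=Y^{0}$.}\bigskip

For $J=2$, nonsingularity means $C_{11}C_{22}-C_{12}^{2}\neq 0$, and the
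entries of $C^{-1}C(X)$ are
\begin{equation*}
\omega _{1j}(X)=\frac{C_{22}C_{1j}(X)-C_{12}C_{2j}(X)}{C_{11}C_{22}-C_{12}^{2}},
\qquad
\omega _{2j}(X)=\frac{C_{11}C_{2j}(X)-C_{21}C_{1j}(X)}{C_{11}C_{22}-C_{12}^{2}}.
\end{equation*}
These are exactly the weights in Lee's Theorem 1. The case $J=3$ is his
four-category extension, and $J=1$ is Angrist's formula.\bigskip

\textbf{Remark 1.} The proof shows that the slopes solve
\begin{equation*}
\sum_{j=0}^{J}E[\pi _{j}\pi _{k}\{\mu _{k}(X)-\mu _{j}(X)-(b_{k}-b_{j})\}]=0,
\qquad k=1,...,J.
\end{equation*}
Thus the OLS compares category $k$ with every other category, and each
comparison has its own weight $\pi _{j}\pi _{k}$. In the indirect comparison
of $1$ with $0$ through $2$, the effect $\mu _{2}(X)$ enters once with the
weight $\pi _{1}\pi _{2}$ and once with the weight $\pi _{0}\pi _{2}$, so it
need not cancel. Network equations of this kind are familiar in block designs
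(Tjur 1991) and network meta-analysis (R\"{u}cker 2012).\bigskip

\textbf{Remark 2.} With linear propensity scores, Goldsmith-Pinkham et al.
(2024) also show $\omega _{dd}(X)\geq 0$, which Brand et al. (2026) obtain
from bounds on a matrix inverse. This is not part of Lee's theorem, but (2.1)
gives it in a few lines, as the end of the appendix shows. We do not treat
their other case, where the linearity is imposed on $E(Y^{0}|X)$ instead of
the propensity scores.\bigskip

\textbf{Remark 3.} Heterogeneity permits contamination without forcing it. If
the propensity scores are constant, then $C^{-1}C(X)$ is the identity matrix
and $b_{d}=E\{\mu _{d}(X)\}$, whatever the effects are.

\section{Subsample OLS as a Single Pairwise Comparison}

Fix $d\geq 1$, and let
\begin{equation*}
D^{0d}\equiv D_{0}+D_{d},\qquad
\pi _{X}^{d}\equiv \frac{\pi _{d}}{\pi _{0}+\pi _{d}}=E(D_{d}|X,D^{0d}=1),
\qquad R\equiv D^{0d}(D_{d}-\pi _{X}^{d}).
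\end{equation*}
No linearity is assumed here. As in Lee's Theorems 2 and 3, the propensity
score and the centering function are the population ones. The limiting
distribution when they are estimated (his Theorem 4) is not considered.

\subsection{Estimand under Any Centering}

\textbf{THEOREM 2.} \textit{Suppose that (1.1) holds for $j=0,d$, that
$\pi _{0}+\pi _{d}>0$, and that $E(R^{2})>0$. For every integrable $G_{X}$,
the OLS of $D^{0d}(Y-G_{X})$ on $R$ converges almost surely to}
\begin{equation}
\beta _{d}\equiv \frac{E\{h_{X}\mu _{d}(X)\}}{E(h_{X})},\qquad
h_{X}\equiv \frac{\pi _{0}\pi _{d}}{\pi _{0}+\pi _{d}}
=\pi _{X}^{d}(1-\pi _{X}^{d})P(D^{0d}=1|X).  \tag{3.1}
\end{equation}

Setting $G_{X}=0$ gives Lee's Theorem 2. His condition
$D_{j}\amalg (Y^{0},Y^{d})|X$ for $j=0,d$ implies (1.1) for these two
categories, and nothing more of it is used. Restricting the regression to one
treatment and the control is also among the remedies in Goldsmith-Pinkham et
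al. (2024).

\subsection{Centering with Two Propensity Scores}

Lee's robustified estimator centers $Y$ using only
$S\equiv (\pi _{0},\pi _{d})$. Write
$\mu _{d}(S)\equiv E(Y^{d}-Y^{0}|S)$.\bigskip

\textbf{THEOREM 3.} \textit{Under the conditions of Theorem 2, with
$U^{\prime }\equiv Y-E(Y|S,D)$,}
\begin{equation}
D^{0d}\{Y-E(Y|S,D^{0d}=1)\}=\mu _{d}(S)R+D^{0d}U^{\prime },  \tag{3.2}
\end{equation}
\textit{and the OLS of the left side on $R$ converges almost surely to
$\beta _{d}$.}\bigskip

This is Lee's Theorem 3 with one definition corrected. He writes $U^{\prime }$
as $Y-E(Y|S,D^{0d}=1)$, under which (3.2) would force $\mu _{d}(S)R=0$. The
conditioning in $U^{\prime }$ therefore has to include $D$. The consistency
statement is unchanged.

\section{Exact Numerical Example}

Lee illustrates contamination by simulation. The following example can be
checked by hand. Let $J=2$, and let $X$ consist of the dummies for two equally
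likely strata $A$ and $B$, with
\begin{align*}
& (\pi _{0},\pi _{1},\pi _{2})=(\tfrac{1}{2},\tfrac{1}{4},\tfrac{1}{4})
\text{ in }A,\qquad
(\pi _{0},\pi _{1},\pi _{2})=(\tfrac{1}{4},\tfrac{1}{2},\tfrac{1}{4})
\text{ in }B, \\
& Y^{0}=Y^{1}=0,\qquad Y^{2}=1\text{ in }A,\qquad Y^{2}=0\text{ in }B.
\end{align*}
The propensity scores are linear in $X$, and $D$ is independent of the
potential outcomes given $X$, because these are functions of $X$. With
$\mu (X)\equiv \{\mu _{1}(X),...,\mu _{J}(X)\}^{\prime }$,
\begin{equation}
C=\frac{1}{32}\begin{bmatrix} 7 & -3 \\ -3 & 6 \end{bmatrix},\qquad
E\{C(X)\mu (X)\}=\frac{1}{32}\begin{bmatrix} -1 \\ 3 \end{bmatrix}.
\tag{4.1}
\end{equation}
Hence (2.2) gives $(b_{1},b_{2})=(1/11,\ 6/11)$. Treatment $1$ affects nobody,
yet its slope converges to $1/11$. The subsample OLS for $d=1$ converges to
$0$ by Theorem 2.

For $J\geq 3$, set $Y^{3}=\cdots =Y^{J}=0$, and add a third stratum with its
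own dummy, in which $D$ is uniform on $\{0,3,...,J\}$. Then $C$ is block
diagonal and nonsingular. The two equations for $(b_{1},b_{2})$ are only
rescaled, so $b_{1}=1/11$ still. Relabeling the treatments gives an example
for any $d$.

\section{Conclusions}

The full-sample and subsample OLS estimands both follow from the pairwise
identity (1.3). The full-sample OLS adds the identity over all pairs
containing a given category, which brings in the effects of the other
treatments. The subsample OLS uses the pair $(0,d)$ alone, so only
$\mu _{d}(X)$ appears. Neither the number of categories nor the form of the
outcome affects the argument.\bigskip

\begin{center}
{\Large APPENDIX}\bigskip
\end{center}

\textbf{Proof for Theorem 1}\medskip

The regressors are not collinear. Indeed, if
$\sum_{j=1}^{J}a_{j}D_{j}+g^{\prime }X=0$, taking the variance given $X$ and
averaging gives $a^{\prime }Ca=0$; hence $a=0$, and then $g=0$. By the law of
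large numbers, the OLS therefore converges almost surely to the solution
$(b,\gamma )$ of the population normal equations. These say that $V$ in (1.2),
with $G_{X}=\gamma ^{\prime }X$, is orthogonal to every regressor.

For $k=1,...,J$, the variable $D_{k}-\pi _{k}$ is a linear combination of the
regressors. So, by (1.4) and (1.3), and then by (2.1),
\begin{equation}
0=E\{(D_{k}-\pi _{k})V\}
=\sum_{j=0}^{J}E\{\pi _{j}\pi _{k}(\delta _{k}-\delta _{j})\}
=\sum_{j=1}^{J}E[C_{kj}(X)\{\mu _{j}(X)-b_{j}\}].  \tag{A.1}
\end{equation}
That is, $b=E\{C^{-1}C(X)\mu (X)\}$. Since $E\{C^{-1}C(X)\}=C^{-1}C$ is the
identity matrix, (2.2) holds, and $b=\mu (X)$ when $\mu (X)$ is constant.
Section 4 proves the last claim. $\square $\bigskip

\textbf{Proof for Theorem 2}\medskip

By (1.5), $R=(\pi _{0}D_{d}-\pi _{d}D_{0})/(\pi _{0}+\pi _{d})$. Use (1.3)
with $(j,k)=(0,d)$ and $b=0$ for the first equation below, and square $R$ for
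the second:
\begin{equation*}
E\{R(Y-G_{X})|X\}=h_{X}\mu _{d}(X),\qquad
E(R^{2}|X)=\frac{\pi _{0}^{2}\pi _{d}+\pi _{d}^{2}\pi _{0}}
{(\pi _{0}+\pi _{d})^{2}}=h_{X}.
\end{equation*}
The OLS is $\sum_{i}R_{i}(Y_{i}-G_{X_{i}})/\sum_{i}R_{i}^{2}$ and
$|R|\leq 1$, so the law of large numbers gives (3.1). $\square $\bigskip

\textbf{Proof for Theorem 3}\medskip

For $j=0,d$, the score $\pi _{j}$ is a function of $S$. Hence
$E(D_{j}|S)=\pi _{j}$, and (1.1) gives $E(D_{j}Y|S)=\pi _{j}E(Y^{j}|S)$.
Therefore
\begin{align*}
E(Y|S,D)& =E(Y^{0}|S)+\mu _{d}(S)D_{d}\qquad \text{on }\{D^{0d}=1\}, \\
E(Y|S,D^{0d}=1)& =E(Y^{0}|S)+\mu _{d}(S)\pi _{X}^{d}.
\end{align*}
Subtracting and multiplying by $D^{0d}$ gives (3.2). The second line is an
integrable function of $X$, so Theorem 2 applies with it as $G_{X}$.
$\square $\bigskip

\textbf{Proof for Remark 2}\medskip

We use the standard truncation proof of the discrete maximum principle. Let
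$a^{\prime }=(a_{1},...,a_{J})$ be row $d$ of $C^{-1}$, and $a_{0}\equiv 0$.
Since $C$ is positive definite, $a_{d}>0$, so
$v_{j}\equiv \max (a_{j}-a_{d},0)$ satisfies $v_{0}=v_{d}=0$. Also,
$(a_{k}-a_{j})(v_{k}-v_{j})\geq (v_{k}-v_{j})^{2}$ for all $j,k$. With
$v\equiv (v_{1},...,v_{J})^{\prime }$, (2.1) gives
\begin{align*}
0=v_{d}=a^{\prime }Cv& =\sum_{0\leq j<k\leq J}E(\pi _{j}\pi _{k})
(a_{k}-a_{j})(v_{k}-v_{j}) \\
& \geq \sum_{0\leq j<k\leq J}E(\pi _{j}\pi _{k})(v_{k}-v_{j})^{2}=v^{\prime }Cv.
\end{align*}
Thus $v=0$, i.e., $a_{d}\geq a_{j}$ for all $j$. By (2.1) again,
$\omega _{dd}(X)=\sum_{j=0}^{J}\pi _{j}\pi _{d}(a_{d}-a_{j})\geq 0$.
$\square $\bigskip

\begin{center}
{\Large REFERENCES}
\end{center}

Angrist, J.D., 1998, Estimating the labor market impact of voluntary military
service using social security data on military applicants, Econometrica 66,
249-288.

Brand, J., P. Goldsmith-Pinkham and A. Lal, 2026, Formalizing fundamentals of
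econometrics in Lean, arXiv:2612.25815.

Goldsmith-Pinkham, P., P. Hull and M. Koles\'{a}r, 2024, Contamination bias in
linear regressions, American Economic Review 114, 4015-4051. (Our description
of the argument follows Sections 2 and 3 of the August 2022 version,
arXiv:2106.05024.)

Graham, B.S. and C.C.X. Pinto, 2018, Semiparametrically efficient estimation
of the average linear regression function, arXiv:1810.12511.

Imbens, G.W., 2000, The role of the propensity score in estimating
dose-response functions, Biometrika 87, 706-710.

Karapakula, G., 2023, Stable probability weighting: large-sample and
finite-sample estimation and inference methods for heterogeneous causal
effects of multivalued treatments under limited overlap, arXiv:2301.05703.

Lee, M.J., 2023, Subsample least squares estimator for heterogeneous effects
of multiple treatments with any outcome variable, arXiv preprint, version
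dated September 13, 2023.

Li, F. and F. Li, 2019, Propensity score weighting for causal inference with
multiple treatments, Annals of Applied Statistics 13, 2389-2415.

Li, F., K.L. Morgan and A.M. Zaslavsky, 2018, Balancing covariates via
propensity score weighting, Journal of the American Statistical Association
113, 390-400.

Robins, J.M., S.D. Mark and W.K. Newey, 1992, Estimating exposure effects by
modelling the expectation of exposure conditional on confounders, Biometrics
48, 479-495.

R\"{u}cker, G., 2012, Network meta-analysis, electrical networks and graph
theory, Research Synthesis Methods 3, 312-324.

Tjur, T., 1991, Block designs and electrical networks, Annals of Statistics
19, 1010-1027.

\end{document}
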